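# An Elementary Proof of the Capacity Region of Gaussian Fading Multiple-Access Channels with Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haghi, Khosravi-Farsani, Aref and Marvasti determined the capacity region of the $p$-transmitter/$q$-receiver Gaussian fading Multiple-Access Channel (MAC) with a common message. In their model the fading is nonnegative, stationary and ergodic, the receivers know the state, and each transmitter sees a deterministic function of the current state. This paper gives a short, self-contained proof of their theorem. Every code is shown to be a sum of $p+1$ orthogonal layers, after which one Gaussian likelihood ratio yields both achievability and the converse. No entropy, mutual information, typical set or single-letter outer bound is needed. The capacity region is obtained as the closure of their union of regions. The union is shown to be closed when the fading coefficients have finite logarithmic moments, and an example shows that it can fail to be closed otherwise.

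## I. Introduction

The capacity region of the discrete MAC with independent messages is due to Ahlswede [1] and Liao [2]. Slepian and Wolf [3] treated a common message by superposition coding. For Gaussian fading channels with perfect Channel State Information (CSI), Tse and Hanly [4] found the throughput capacity region, and Liu and Ulukus [5] included a common message for two transmitters. Haghi, Khosravi-Farsani, Aref and Marvasti [6, Th. 1] then allowed any number of transmitters and receivers, with partial CSI at the transmitters (CSIT) and perfect CSI at the receivers (CSIR).

Both halves of the proof in [6] pass through an intermediate region described by mutual informations. The direct half adapts a finite-alphabet typicality argument and evaluates the result for Gaussian auxiliary variables. The converse first derives a single-letter outer bound from Fano's inequality, chain rules, Markov relations and time sharing. It then optimizes that bound using two lemmas on conditional moments, the maximum entropy theorem and Jensen's inequality. Bross, Lapidoth and Wigger [7] follow the same two-stage plan for conferencing encoders without fading. So do Miretti, Kobayashi, Gesbert and de Kerret [8], for two transmitters and a two-antenna receiver under i.i.d. fading.

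Other work argues directly with likelihood ratios, in the manner of Verdú and Han [9]. Scarlett and Tan [10] use Gaussian reference densities matched to the code for the two-user Gaussian MAC with degraded message sets. Han and Yagi [11] obtain the capacity region and the strong converse of the $K$-user Gaussian MAC, without fading or a common message, using neither Fano's inequality nor single-letterization. These results do not cover the model of [6].

In this paper, we prove the theorem of [6] without either intermediate region. For a fixed value of the CSIT, we regard a whole encoder as one vector, indexed by time and messages. The lengths of two orthogonal components of this vector are the parameters of the capacity formula. They also specify a Gaussian reference density, and with it a log-likelihood ratio $L$. Achievability is a law of large numbers for $L$, and the converse is a pair of bounds on its mean. Beyond elementary probability and Pythagoras' theorem, the two parts use only the ergodic theorem.

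The individual tools are known. The code construction is that of [3], [6]. We bound pairwise errors by Markov's inequality and truncate the union bound, as in Polyanskiy, Poor and Verdú [12] and Lomnitz and Feder [13]. Conditional means of the inputs are used in [6], [7], and the parameters we attach to a code are those of [6, (36)–(37)] for the auxiliary variable chosen there. Inputs are represented by CSIT-dependent vectors in [8]. The last step of our converse is the change of measure of [9], combined with the familiar exponential-moment derivation of Fano-type bounds. Our contribution is to apply the orthogonal decomposition to the entire code, which lets these tools reach the capacity formula directly.

Section II fixes the model, and Section III states and proves the theorem. Section IV gives two examples concerning its exact statement, and Section V concludes. Closedness of the region, which is not addressed in [6], is treated in the Appendix.

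## II. Preliminaries and Definitions

Logarithms are natural, $\mathsf C(x)=\frac12\log(1+x)$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^n$. All functions are measurable. The expectation of a nonnegative random variable may be $+\infty$.

*A) The Gaussian Fading General Multiple Access Channel*

At time $t$, receiver $j$ observes

$$Y_{j,t}=\sum_{i=1}^p S_{ji,t}X_{i,t}+Z_{j,t},\qquad j=1,\dots,q. \tag{1}$$

The noise at receiver $j$ is i.i.d. $\mathcal N(0,\sigma_j^2)$, with $\sigma_j>0$. The state matrices $S_t=[S_{ji,t}]$ have nonnegative entries and form a stationary ergodic process, independent of the noise. We write $S$ for a matrix with the law of $S_t$. The CSIT of transmitter $i$ at time $t$ is $\xi_i(S_t)$, where $\xi_i$ is a given map into an arbitrary measurable space $\mathcal E_i$. Put $E_i=\xi_i(S)$.

We use the ergodic theorem in the following form: for every function $F\ge0$,
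$$\frac1n\sum_{t=1}^nF(S_t)\to\mathbb E[F(S)]\quad\text{almost surely}.$$
The case of an infinite mean follows from the integrable case by truncation.

*B) Codes and the Capacity Region*

A length-$n$ code of rate $R=(R_0,\dots,R_p)$ has message sets of sizes $M_k=\lfloor e^{nR_k}\rfloor$. The tuple $W=(W_0,\dots,W_p)$ is uniform on their product and independent of the states and the noise. Transmitter $i$ sends $X_{i,t}=\mathfrak E_{i,t}(W_0,W_i,\xi_i(S_t))$, subject to

$$\frac1n\sum_{t=1}^n\mathbb E[X_{i,t}^2]\le P_i. \tag{2}$$

Each receiver estimates all of $W$ from its own output and $S^n=(S_1,\dots,S_n)$. Let $P_e$ be the probability that some receiver errs. A rate is achievable if there are codes of that rate with $P_e\to0$ as $n\to\infty$. The capacity region $\mathcal C$ is the closure of the set of achievable rates.

For a set $\Lambda$ of indices, write $R_\Lambda=\sum_{k\in\Lambda}R_k$ and $M_\Lambda=\prod_{k\in\Lambda}M_k$.

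## III. Main Result

Let $\mathcal R$ be the set of $R\in\mathbb R_+^{p+1}$ with the following property. There are functions $\varphi_i:\mathcal E_i\to\mathbb R_+$ and $\varrho_i:\mathcal E_i\to[0,1]$, with $\mathbb E[\varphi_i(E_i)]\le P_i$, such that for all $j$ and all $\Lambda\subseteq\{1,\dots,p\}$,

$$R_\Lambda\le\mathbb E\left[\mathsf C\left(\frac{\sum_{k\in\Lambda}S_{jk}^2\varphi_k(1-\varrho_k^2)}{\sigma_j^2}\right)\right], \tag{3}$$

$$\sum_{k=0}^pR_k\le\mathbb E\left[\mathsf C\left(\frac{\sum_{k=1}^pS_{jk}^2\varphi_k+2\sum_{1\le k<i\le p}S_{jk}S_{ji}\varrho_k\varrho_i\sqrt{\varphi_k\varphi_i}}{\sigma_j^2}\right)\right]. \tag{4}$$

Here $\varphi_k$ and $\varrho_k$ are evaluated at $E_k$.

***Theorem 1:*** *The channel of Section II has capacity region $\mathcal C=\overline{\mathcal R}$. Moreover, $\mathcal C=\mathcal R$ if*

$$\mathbb E[\log(1+S_{ji})]<\infty\quad\text{for all } j \text{ and all } i \text{ with } P_i>0. \tag{5}$$

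*Remarks:*

1) This is Theorem 1 of [6]. In the version of [6] used here, display (14) omits the cross terms of (4). They appear in both halves of its proof, at (27) and (42), and Example 1 below shows that they are necessary.

2) The theorem is stated in [6] without a closure or a moment condition. The input distribution in its converse depends on $n$, so the limit taken there gives only the closure. Condition (5) says exactly that the expectations in (3)–(4) are always finite: necessity follows by taking $\varphi_i\equiv P_i$ and $\varrho_i\equiv0$, and sufficiency follows from (17). If infinite expectations are allowed, the closure cannot in general be dropped (Example 2).

*Proof of Theorem 1:* We first set up the notation shared by the two parts.

*The region.* Put $a_i=\varrho_i\sqrt{\varphi_i}$ and $b_i=\sqrt{(1-\varrho_i^2)\varphi_i}$. These range over all nonnegative functions on $\mathcal E_i$ with

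$$\mathbb E[a_i^2(E_i)+b_i^2(E_i)]\le P_i,\qquad i=1,\dots,p. \tag{6}$$

We call such a family of functions a *policy*. Let $\mathcal L$ consist of the nonempty subsets of $\{1,\dots,p\}$ and the full set $\{0,\dots,p\}$. For a receiver $j$ and a set $\Lambda\in\mathcal L$, put $h_i(s)=s_{ji}/\sigma_j$ and

$$g_0(s)=\sum_{i=1}^ph_i(s)a_i(\xi_i(s)),\qquad g_i(s)=h_i(s)b_i(\xi_i(s)),\qquad \gamma(s)=\sum_{k\in\Lambda}g_k^2(s).$$

The dependence on $j$ and $\Lambda$ is suppressed. Expanding $g_0^2$ shows that (3) and (4) together read

$$R_\Lambda\le J_{j,\Lambda}\triangleq\mathbb E[\mathsf C(\gamma(S))]\qquad\text{for all } j \text{ and all }\Lambda\in\mathcal L. \tag{7}$$

*The likelihood ratio.* In both parts, the output of receiver $j$, divided by $\sigma_j$, will be written as

$$Y=\sum_{k=0}^pB_k(W)+Z. \tag{8}$$

Here $Z$ is standard Gaussian in $\mathbb R^n$. The *layer* $B_k(w)\in\mathbb R^n$ depends on $S^n$, and it depends on $w$ only through $(w_0,w_k)$. Put

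$$D=\sum_{k\in\Lambda}B_k(W),\qquad N_t=\frac{D_t+Z_t}{\sqrt{1+\gamma(S_t)}}.$$

Let $f$ be the density of $Z$. Given $S^n$, let $\psi$ be the centered Gaussian density on $\mathbb R^n$ with independent coordinates of variances $1+\gamma(S_t)$. Writing out the two densities gives

$$L\triangleq\log\frac{f(Z)}{\psi(D+Z)}=\sum_{t=1}^n\mathsf C(\gamma(S_t))+\frac{|N|^2-|Z|^2}{2}. \tag{9}$$

**Achievability part:** Take a rate and a policy satisfying (7), and let $0<\theta<1$. Multiply the rate by $\theta^2$ and the policy by $\sqrt\theta$. Since $\mathcal C$ is closed, it suffices to achieve the scaled rate. As $\mathsf C(\theta x)\ge\theta\,\mathsf C(x)$, we may therefore assume that (6) holds with $\theta P_i$ in place of $P_i$, and that (7) is strict whenever $R_\Lambda>0$.

Draw independent standard Gaussian vectors $G_0(w_0)$ and $G_i(w_0,w_i)$ in $\mathbb R^n$, and abbreviate them as $G_k(w)$. Transmitter $i$ sends

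$$X_{i,t}=a_i(\xi_i(S_t))\,G_{0,t}(W)+b_i(\xi_i(S_t))\,G_{i,t}(W).$$

Then (8) holds with $B_{k,t}(w)=g_k(S_t)G_{k,t}(w)$. Each receiver outputs a tuple $w'$ that minimizes $|Y-\sum_kB_k(w')|$.

Suppose that $w$ is sent, and fix a receiver $j$. The *type* of a competitor $w'\ne w$ is the set
$$\Lambda=\{k:(w'_0,w'_k)\ne(w_0,w_k)\}.$$
This set belongs to $\mathcal L$, and $w'$ agrees with $w$ outside it. Hence there are at most $e^{nR_\Lambda}$ competitors of type $\Lambda$, and none if $R_\Lambda=0$.

Condition on $\mathcal F=(S^n,Z,G_0(w),\dots,G_p(w))$. For a competitor of type $\Lambda$, the vector $D'=\sum_{k\in\Lambda}B_k(w')$ then has independent $\mathcal N(0,\gamma(S_t))$ coordinates. The competitor can be chosen only if $|D+Z-D'|\le|Z|$, that is, only if $f(D+Z-D')\ge f(Z)$. By Markov's inequality, the conditional probability of this event is at most

$$\frac{\mathbb E[f(D+Z-D')\mid\mathcal F]}{f(Z)}=\frac{\psi(D+Z)}{f(Z)}=e^{-L},$$

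because convolving $f$ with the conditional law of $D'$ gives $\psi$. Thus an error of type $\Lambda$ at receiver $j$ has probability at most

$$\mathbb E\left[\min\{1,e^{nR_\Lambda-L}\}\right], \tag{10}$$

a quantity that does not depend on $w$. Given $S^n$, both $N$ and $Z$ are standard Gaussian, so $(|N|^2-|Z|^2)/n\to0$ in probability. By (9) and the ergodic theorem, $L/n\to J_{j,\Lambda}$ in probability. Therefore (10) tends to zero whenever $R_\Lambda>0$. Summing over $j$ and $\Lambda$ shows that the error probability, averaged over codebooks, tends to zero.

It remains to enforce (2). From its messages and the codebook, transmitter $i$ can compute

$$\Pi_i(w)=\frac1n\sum_{t=1}^n\mathbb E_S\left[\big(a_i(E_i)G_{0,t}(w)+b_i(E_i)G_{i,t}(w)\big)^2\right],$$

where the expectation is over the state alone. Let it send zeros whenever $\Pi_i(w)>P_i$, and leave the decoders unchanged. Now every codebook satisfies (2).

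The variable $\Pi_i(w)$ is an average of $n$ i.i.d. terms with a fixed law of mean at most $\theta P_i$, and it vanishes if $P_i=0$. Hence $\Pr(\Pi_i(W)>P_i)\to0$, and the modification adds $o(1)$ to the average error probability. Choosing for each $n$ a codebook no worse than the average proves $\overline{\mathcal R}\subseteq\mathcal C$.

**Converse part:** Take any length-$n$ code satisfying (2). We construct a single policy for which

$$(1-P_e)\log M_\Lambda\le nJ_{j,\Lambda}+1\qquad\text{for all } j \text{ and all }\Lambda\in\mathcal L. \tag{11}$$

*Step 1: The policy of a code.* Consider the Euclidean space of real arrays indexed by $(t,w)$, where $\|x\|^2$ is the average of the squared entries of $x$. For $e\in\mathcal E_i$, let $x_i(e)$ be the array with entries $\mathfrak E_{i,t}(w_0,w_i,e)$. Write

$$x_i(e)=u_i(e)+v_i(e),$$

where $u_i(e)$ is the average of $x_i(e)$ over $w_i$. The array $u_i(e)$ depends only on $(t,w_0)$. The array $v_i(e)$ depends only on $(t,w_0,w_i)$ and sums to zero over $w_i$. It is therefore orthogonal to every array that does not depend on $w_i$. Define

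$$a_i(e)=\|u_i(e)\|,\qquad b_i(e)=\|v_i(e)\|.$$

By Pythagoras' theorem, stationarity and (2),
$$\mathbb E[a_i^2(E_i)+b_i^2(E_i)]=\mathbb E\|x_i(E_i)\|^2=\frac1n\sum_{t=1}^n\mathbb E[X_{i,t}^2]\le P_i.$$
So these functions form a policy, and it does not depend on $j$ or $\Lambda$.

*Step 2: An upper bound on $\mathbb E[L]$.* Fix $j$ and $\Lambda$. We may assume $J_{j,\Lambda}<\infty$, since otherwise (11) is trivial. For each state $s$, define the arrays

$$y_0(s)=\sum_{i=1}^ph_i(s)u_i(\xi_i(s)),\qquad y_i(s)=h_i(s)v_i(\xi_i(s)).$$

Then (8) holds with $B_{k,t}(w)$ equal to the $(t,w)$ entry of $y_k(S_t)$. By Step 1, the arrays $y_0(s),\dots,y_p(s)$ are pairwise orthogonal. We have $\|y_i(s)\|=g_i(s)$ for $i\ge1$, and $\|y_0(s)\|\le g_0(s)$ by the triangle inequality, since $h_i\ge0$. Hence

$$\Big\|\sum_{k\in\Lambda}y_k(s)\Big\|^2\le\gamma(s)\qquad\text{for every } s. \tag{12}$$

The variables $W$, $S_t$ and $Z_t$ are independent, and $S_t$ has the law of $S$. Therefore

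$$\mathbb E|N|^2=\sum_{t=1}^n\mathbb E\left[\frac{1+D_t^2}{1+\gamma(S_t)}\right]=n\,\mathbb E\left[\frac{1+\|\sum_{k\in\Lambda}y_k(S)\|^2}{1+\gamma(S)}\right]\le n=\mathbb E|Z|^2.$$

By (9), $L$ is integrable and

$$\mathbb E[L]\le nJ_{j,\Lambda}. \tag{13}$$

*Step 3: A lower bound on $\mathbb E[L]$.* Put $m(w)=\sum_{k\notin\Lambda}B_k(w)$, so that $Y=m(W)+D+Z$. The vector $m(w)$ does not depend on $(w_k)_{k\in\Lambda}$, because either $0\notin\Lambda$ or the sum is empty. Since $Z$ has density $f$, the definition of $L$ gives, for every Borel set $T\subseteq\mathbb R^n$,

$$\mathbb E\left[e^{-L}\mathbf 1\{Y\in T\}\,\middle|\,S^n,W=w\right]=\int_T\psi(y-m(w))\,dy. \tag{14}$$

Taking $T=\mathbb R^n$ shows that $\mathbb E[e^{-L}]=1$.

Next, for the given $S^n$, take $T$ to be the set of outputs that receiver $j$ decodes as $w$. Let $(w_k)_{k\in\Lambda}$ run through its $M_\Lambda$ values, with the other messages fixed. The sets $T$ are disjoint and $m(w)$ stays fixed, so the integrals in (14) sum to at most one. Averaging over the other messages and $S^n$ gives $M_\Lambda\mathbb E[\chi e^{-L}]\le1$, where $\chi$ is the indicator of correct decoding at receiver $j$.

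The inequality $x\le e^x-1$ now yields

$$\mathbb E[\chi\log M_\Lambda-L]\le\mathbb E\left[(1+\chi M_\Lambda)e^{-L}\right]-1\le1. \tag{15}$$

Since $\mathbb E[\chi]\ge1-P_e$, inequalities (13) and (15) prove (11).

Finally, (11) shows that the tuple with coordinates
$$\tfrac1n\max\{0,\,(1-P_e)\log M_k-1\},\qquad k=0,\dots,p,$$
satisfies (7), and so lies in $\mathcal R$. Along codes of rate $R$ with $P_e\to0$, these tuples converge to $R$. Thus $\mathcal C\subseteq\overline{\mathcal R}$, and the equality $\mathcal C=\overline{\mathcal R}$ is proved.

The second assertion of the theorem follows from the next lemma, which does not involve codes. ∎

***Lemma 1:*** *Under (5), the set $\mathcal R$ is closed.*

The proof is in the Appendix.

## IV. Examples

*Example 1 (the cross terms are needed):* Let $p=2$, $q=1$, $\sigma_1=1$, $P_1=P_2=P>0$ and $S_{11}=S_{12}=1$. If both transmitters send the same codeword, the received signal power is $4P$, so $(\mathsf C(4P),0,0)\in\mathcal C$. Without its cross terms, (4) would require $R_0\le\mathsf C(2P)$.

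*Example 2 (the closure can be needed):* Let $p=1$, $q=2$, $\sigma_1=\sigma_2=1$ and $P_1=1/2$, with i.i.d. states. Let $(S_{11},S_{21})$ equal $(1,0)$ with probability $1/2$ and $(0,A)$ otherwise, where $A\ge1$ is independent of this choice and $\mathbb E[\log A]=\infty$. The transmitter sees $S_{11}$.

Let $x$ and $y$ be the powers used in the two cases, so that $x+y\le1$. For $p=1$ the choice $\varrho_1\equiv0$ is optimal, and at $R_0=0$ the constraints become

$$R_1\le\tfrac12\mathsf C(x),\qquad R_1\le\tfrac12\mathbb E[\mathsf C(A^2y)].$$

The second bound is zero for $y=0$ and infinite for $y>0$. Hence $(0,R_1)\in\mathcal R$ exactly when $0\le R_1<\frac12\mathsf C(1)$. So $\mathcal R$ is not closed, and it differs from $\mathcal C$.

## V. Conclusion

We derived the capacity theorem of [6], for stationary ergodic fading with partial current-state CSIT and perfect CSIR, from the single identity (9). For a Gaussian superposition code, the vector $N$ is standard Gaussian, and this gives achievability. For an arbitrary code, orthogonality of the layers gives $\mathbb E|N|^2\le n$, and this gives the converse in the finite-length form (11). Under the logarithmic moment condition (5), the resulting region needs no closure.

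## Appendix: Proof of Lemma 1

We use the standard device of nearly maximizing a concave functional over nested convex sets; compare Delbaen and Schachermayer [14, Lemma A1.1].

Let $R\in\overline{\mathcal R}$. For $\ell\ge1$, let $K_\ell$ be the set of policies $c=(a_i,b_i)_{i=1}^p$ with $J_{j,\Lambda}\ge R_\Lambda-1/\ell$ for all $j$ and $\Lambda\in\mathcal L$. These sets are nonempty and decreasing.

As a function of the squares $a_i^2$ and $b_i^2$, each $\gamma(s)$ is a nonnegative combination of linear terms and geometric means. It is therefore concave, and so is $\mathsf C(\gamma(s))$. The constraint (6) is linear in the squares. Consequently, if $c,c'\in K_\ell$, then the componentwise quadratic mean $\sqrt{(c^2+c'^2)/2}$ also lies in $K_\ell$.

Use the norm $\|c\|_1=\sum_i\mathbb E[|a_i(E_i)|+|b_i(E_i)|]$, which is at most $2\sum_i\sqrt{P_i}$ on policies. The numbers $\mu_\ell=\sup_{c\in K_\ell}\|c\|_1$ decrease to a limit $\mu$. Choose $c_\ell\in K_\ell$ with $\|c_\ell\|_1\ge\mu_\ell-1/\ell$.

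For $\ell'\ge\ell$, let $r$ and $\bar c$ be the quadratic and arithmetic means of $c_\ell$ and $c_{\ell'}$. Then $r\ge\bar c\ge0$, $\|r\|_1\le\mu_\ell$ and $\|\bar c\|_1\ge\mu-1/\ell$. Since $(c_\ell-c_{\ell'})^2=4(r-\bar c)(r+\bar c)$ componentwise, the Cauchy–Schwarz inequality gives

$$\|c_\ell-c_{\ell'}\|_1^2\le4\|r-\bar c\|_1\|r+\bar c\|_1\le8\mu_1\,(\mu_\ell-\mu+1/\ell). \tag{16}$$

Thus $(c_\ell)$ is Cauchy in $L^1$, and a subsequence converges almost surely to some $c$. By Fatou's lemma, $c$ satisfies (6).

For any policy, put $\Phi=\sum_i(a_i^2(E_i)+b_i^2(E_i))$ and $H=\sum_{i:P_i>0}h_i^2(S)$. The Cauchy–Schwarz inequality gives $\gamma(S)\le H\Phi$ almost surely, so

$$0\le\mathsf C(\gamma(S))\le\mathsf C(H)+\mathsf C(\Phi)\le\mathsf C(H)+\sqrt\Phi. \tag{17}$$

The variable $\mathsf C(H)$ does not depend on the policy and is integrable by (5). The variables $\sqrt\Phi$ are bounded in $L^2$ by (6). Hence the variables $\mathsf C(\gamma(S))$ are uniformly integrable over all policies, and each $J_{j,\Lambda}$ converges along the subsequence to its value at $c$. Therefore $c$ satisfies (7), and $R\in\mathcal R$. ∎
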